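\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\def\bA{{\mathbf{A}}} \def\bB{{\mathbf{B}}} \def\bH{{\mathbf{H}}}
\def\bI{{\mathbf{I}}} \def\bR{{\mathbf{R}}}
\def\ibc{{\pmb{c}}} \def\ibd{{\pmb{d}}} \def\ibe{{\pmb{e}}}
\def\ibt{{\pmb{t}}} \def\ibu{{\pmb{u}}} \def\ibw{{\pmb{w}}}
\def\ibx{{\pmb{x}}} \def\iby{{\pmb{y}}} \def\ibz{{\pmb{z}}}
\def\bupsi{\boldsymbol{\upsilon}}
\def\R{{\mathbb{R}}} \def\T{\mathrm{T}}
\def\argmin{\mathop{\mathrm{argmin}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{An Elementary Proof of Global Convergence for $l_0$-norm Based Training of Fault Tolerant RBF Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof that two algorithms of Wang, Leung, So, Feng and Han converge. The algorithms, ADMM-MCP and ADMM-HT, train a fault tolerant RBF network and select its centers. Their original analysis checks four conditions and then invokes the Kurdyka-{\L}ojasiewicz theory of semi-algebraic functions. Our proof divides the weight space into finitely many boxes and completes a square on each box. It needs no subdifferential calculus, error bound or compactness argument, and its most advanced tool is the diagonalization of a symmetric matrix. Whenever the ADMM penalty parameter exceeds the largest eigenvalue of the Hessian of the training objective, both algorithms converge from any initial point to a stationary point, at a linear rate. This contains the original result.
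\end{abstract}

\section{Introduction} \label{section1}

A radial basis function (RBF) network is specified by its centers and its weights. A useful network has few centers, and it stays accurate when its weights are perturbed or disconnected. When both kinds of fault are present, the average training error is a convex quadratic function of the weights \cite{leung2017}. Centers can then be selected during training by adding an $l_1$-norm term and applying the alternating direction method of multipliers (ADMM) \cite{wang2018l1}.

Wang, Leung, So, Feng and Han \cite{source} replace the $l_1$-norm by either the minimax concave penalty (MCP) \cite{zhang2010} or an $l_0$-norm constraint, which leads to a hard threshold (HT). Their main theorem says that, for a large enough penalty parameter, the whole sequence generated by either method converges to a stationary point. The proof rests on two imported results: the Kurdyka-{\L}ojasiewicz (K{\L}) inequality for nonsmooth semi-algebraic functions (see \cite{bolte2007}), and an abstract convergence theorem for K{\L} functions \cite{attouch2013,wang2019}. Li and Pong \cite{li2015} had followed this route for a general nonconvex ADMM.

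Several alternatives are available. Themelis and Patrinos \cite{themelis2020} simplify the descent part of the analysis and find tight parameter ranges. Mei \emph{et al.} \cite{mei2026} avoid the K{\L} property for weakly convex penalties, but obtain convergence only along subsequences. For least squares with MCP or a cardinality constraint, Li and Pong \cite{li2018} prove the K{\L} inequality with exponent $1/2$ by treating finitely many pieces with the Luo-Tseng error bound \cite{luo1992}. Related reductions to supports and to faces appear in \cite{wu2018,chen2026}. Closest in spirit to our argument is \cite[Sec.~3.1]{gd2026}, where a cell-by-cell analysis shows that the steps of gradient descent on a smooth piecewise quadratic function are summable.

In this paper, we prove the theorem of \cite{source} directly. The idea of working piece by piece is taken from the works above. The simplification comes from using \emph{relatively open} pieces of all dimensions, and from comparing their critical values with the limit of the Lagrangian values before any limit point is known to exist. Our contribution is as follows.
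(i). One self-contained argument covers both methods.
(ii). Of the hypotheses of \cite[Theorem~1]{source}, only sufficient decrease and a lower bound on the Lagrangian values are retained.
(iii). The same argument gives a linear rate and allows a singular Hessian.

Section~\ref{section2} recalls the training objective and the two methods. Section~\ref{section3} develops three simple tools, and Section~\ref{section4} proves global convergence. Section~\ref{section5} compares the proof with existing ones, and Section~\ref{section6} concludes.

\section{Background} \label{section2}

\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, and $\|\ibu\|_0$ counts the nonzero entries of $\ibu$. Constants in $O(\cdot)$ do not depend on the iteration index $k$. A \emph{quadratic} is a real polynomial of degree at most two.

Let $f$ take values in $(-\infty,+\infty]$. We call $\ibz^*$ a \emph{stationary point} of $f$ if $f(\ibz^*)$ is finite and
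\[
f(\ibz)\geq f(\ibz^*)-o(\|\ibz-\ibz^*\|)\quad\mbox{as }\ibz\to\ibz^*.
\]
By the definition of the limiting subdifferential \cite[Def.~8.3]{rockafellar1998}, this implies $\mathbf{0}\in\partial f(\ibz^*)$, which is the notion used in \cite{source}.

\subsection{RBF networks under concurrent faults}
Consider samples $(\ibx_i,y_i)$, $i=1,\dots,N$, candidate centers $\ibc_1,\dots,\ibc_M$, and a width $s>0$. Put $\iby=[y_1,\dots,y_N]^\T$ and $[\bA]_{i,j}=\exp(-\|\ibx_i-\ibc_j\|^2/s)$. Let $P_\beta\in[0,1]$ be the open fault probability and $\sigma_b^2\geq0$ the variance of the multiplicative noise. The training objective of \cite{source} is
\begin{equation}
\psi(\ibw)=\frac1N\|\iby-\bA\ibw\|^2+\ibw^\T\bR\ibw,
\end{equation}
where $N\bR=(P_\beta+\sigma_b^2)\,\mathrm{diag}(\bA^\T\bA)-P_\beta\bA^\T\bA$. Its Hessian
\[
\bH=\frac2N\left[(1-P_\beta)\bA^\T\bA+(P_\beta+\sigma_b^2)\,\mathrm{diag}(\bA^\T\bA)\right]
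\]
is positive semidefinite. We write $l_\psi$ for the largest eigenvalue of $\bH$, which is the least Lipschitz constant of $\nabla\psi$.

The function $\psi$ is bounded below. Indeed, if $P_\beta+\sigma_b^2>0$ then $\bH$ is positive definite, and otherwise $\bR=\mathbf{0}$ and $\psi\geq0$.

\subsection{ADMM-MCP and ADMM-HT}
Both methods address the minimization of
\[
F=\psi+g .
\]
In ADMM-MCP, $g(\ibu)=\sum_{i=1}^M P_{\lambda,\gamma}(u_i)$, where $\lambda,\gamma>0$ and
\begin{equation}\label{mcp}
P_{\lambda,\gamma}(t)=
\begin{cases}
\lambda|t|-t^2/(2\gamma), & |t|\leq\gamma\lambda,\\
\gamma\lambda^2/2, & |t|>\gamma\lambda.
\end{cases}
\end{equation}
In ADMM-HT, an integer $0\leq K\leq M$ is given, $g(\ibu)=0$ if $\|\ibu\|_0\leq K$, and $g(\ibu)=+\infty$ otherwise. In both cases $g\geq0$. The set where $g$ is finite is $\R^M$ or a finite union of subspaces, so it is closed, and $g$ is continuous on it.

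For $\rho>0$, the augmented Lagrangian is
\[
L(\ibw,\ibu,\bupsi)=\psi(\ibw)+g(\ibu)+\bupsi^\T(\ibu-\ibw)+\frac\rho2\|\ibu-\ibw\|^2 .
\]
Starting from any $\ibw^0,\bupsi^0\in\R^M$, the methods compute, for $k\geq1$,
\begin{subequations}\label{admm}
\begin{align}
\ibu^{k}&\in\argmin_{\ibu}L(\ibw^{k-1},\ibu,\bupsi^{k-1}),\label{ustep}\\
\ibw^{k}&=\argmin_{\ibw}L(\ibw,\ibu^{k},\bupsi^{k-1}),\label{wstep}\\
\bupsi^{k}&=\bupsi^{k-1}+\rho(\ibu^{k}-\ibw^{k}).\label{vstep}
\end{align}
\end{subequations}
The minimizers exist by the properties just listed, and ties in \eqref{ustep} may be broken arbitrarily. We write $\ibz^k=(\ibw^k,\ibu^k,\bupsi^k)$ and $L_k=L(\ibz^k)$. The value $L_k$ is finite for $k\geq1$.

\section{Development of the Tools} \label{section3}

\subsection{Two identities}
Define
\[
\ibd^k=\ibw^k-\ibw^{k-1},\quad \ibe^k=\ibu^k-\ibw^k,\quad \bB=\rho\bI-\bH .
\]
Setting the gradient in \eqref{wstep} to zero and using \eqref{vstep}, we get $\bupsi^k=\nabla\psi(\ibw^k)$ for $k\geq1$. Hence \eqref{vstep} becomes
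\begin{equation}\label{id1}
\rho\,\ibe^k=\bH\ibd^k,\qquad k\geq2 .
\end{equation}
Since $\psi$ equals its second-order Taylor expansion at $\ibw^k$, we also have, for $k\geq1$ and every $\ibu$,
\begin{equation}\label{id2}
L(\ibw^k,\ibu,\bupsi^k)=F(\ibu)+\tfrac12(\ibu-\ibw^k)^\T\bB(\ibu-\ibw^k).
\end{equation}
This elimination of the multiplier is standard \cite{li2015,source}, and \eqref{id2} is the quadratic case of the model in \cite[Sec.~3]{themelis2020}.

\subsection{Cells}
For ADMM-MCP, partition $\R$ into the three points $0,\pm\gamma\lambda$ and the four remaining open intervals. For ADMM-HT, partition $\R$ into the point $0$ and two open half-lines. A \emph{cell} is a product of $M$ such parts. The cells are finite in number and partition $\R^M$. A coordinate of a cell is \emph{free} if it ranges over an open interval.

On each cell, $F$ is either identically $+\infty$ or a quadratic in the free coordinates. For the first method this is read off from \eqref{mcp}. For the second it holds because $\|\ibu\|_0$ is constant on a cell.

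\subsection{Completing the square}
The following classical fact is the {\L}ojasiewicz gradient inequality for a single quadratic, which may be indefinite or degenerate.

\begin{lemma}\label{lemma1}
{\it Let $q$ be a quadratic on $\R^n$ with $\inf\|\nabla q\|=0$. Then there are constants $c$ and $\kappa$ such that
\[
|q(\ibt)-c|\leq\kappa\|\nabla q(\ibt)\|^2\quad\mbox{for all }\ibt\in\R^n.
\]}
\end{lemma}

\textbf{Proof:} After an orthogonal change of variables and a translation,
\[
q(\ibt)=c+\sum_{i\leq r}\mu_it_i^2+\sum_{i>r}b_it_i,\qquad \mu_i\neq0 .
\]
Since $\|\nabla q\|\geq|b_i|$ everywhere, every $b_i$ is zero. Therefore $q-c=\sum_{i\leq r}(\partial q/\partial t_i)^2/(4\mu_i)$. Empty sums, and in particular $n=0$, are allowed. $\blacksquare$

\section{Analysis of Global Convergence} \label{section4}

We first prove convergence under two conditions, for an arbitrary $\rho>0$. We then check that both hold when $\rho>l_\psi$.

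\begin{theorem}\label{thm}
{\it Suppose that a sequence generated by ADMM-MCP or ADMM-HT satisfies the following conditions.

\noindent\textbf{C1} (Sufficient decrease) There is $\tau>0$ such that $L_{k-1}-L_k\geq\tau\|\ibd^k\|^2$ for all $k\geq2$.

\noindent\textbf{C2} (Lower bound) The sequence $\{L_k\}$ is bounded below.

\noindent Then $\ibz^k$ converges to a stationary point $\ibz^*=(\ibw^*,\ibu^*,\bupsi^*)$ of $L$, and $\ibw^*=\ibu^*$ is a stationary point of $F$. Moreover, $\|\ibz^k-\ibz^*\|=O(\theta^k)$ for some $\theta\in(0,1)$.}
\end{theorem}

\textbf{Proof:} By \textbf{C1} and \textbf{C2}, $L_k$ decreases to a finite limit $L_*$, and $\ibd^k\to\mathbf{0}$. By \eqref{id1}, $\ibe^k=O(\|\ibd^k\|)$.

\emph{Step 1: one cell.} Fix a cell that contains $\ibu^k$ for infinitely many $k\geq2$, and in this step consider only those $k$. Let $J$ be the set of its free coordinates, and let $q$ be the quadratic with $F(\ibu)=q(\ibu_J)$ on the cell. By \eqref{ustep} and \eqref{id2}, $\ibu^k$ minimizes
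\[
F(\ibu)+\tfrac12(\ibu-\ibw^{k-1})^\T\bB(\ibu-\ibw^{k-1}).
\]
Small changes of the free coordinates keep $\ibu^k$ in the cell, so the partial derivatives in these coordinates vanish at $\ibu^k$. As $\ibu^k-\ibw^{k-1}=\ibd^k+\ibe^k$, this says
\[
\nabla q(\ibu^k_J)=-\left[\bB(\ibd^k+\ibe^k)\right]_J=O(\|\ibd^k\|).
\]
These gradients tend to zero, so Lemma~\ref{lemma1} applies to $q$. Together with \eqref{id2}, it gives
\begin{equation}\label{key}
L_k=q(\ibu^k_J)+\tfrac12(\ibe^k)^\T\bB\ibe^k=c+O(\|\ibd^k\|^2).
\end{equation}
Letting $k\to\infty$ shows that $c=L_*$, whichever cell was fixed.

\emph{Step 2: convergence.} There are finitely many cells, so for all large $k$ the point $\ibu^k$ lies in a cell covered by Step~1. By \eqref{key} and \textbf{C1}, there is a single $C>0$ such that, for all large $k$,
\[
L_k-L_*\leq C\|\ibd^k\|^2\leq\frac{C}{\tau}(L_{k-1}-L_k).
\]
As in Polyak's argument \cite{polyak1963}, we rearrange this to
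\[
L_k-L_*\leq\theta^2(L_{k-1}-L_*),\qquad \theta=\sqrt{\frac{C}{C+\tau}}<1 .
\]
Thus $\tau\|\ibd^k\|^2\leq L_{k-1}-L_*=O(\theta^{2k})$. Summing a geometric series, $\ibw^k$ converges to some $\ibw^*$ with error $O(\theta^k)$. Then $\ibu^k=\ibw^k+\ibe^k$ and $\bupsi^k=\nabla\psi(\ibw^k)$ converge at the same rate to $\ibu^*=\ibw^*$ and $\bupsi^*=\nabla\psi(\ibw^*)$.

\emph{Step 3: stationarity.} Since $g$ is continuous on its closed domain, $g(\ibu^k)\to g(\ibu^*)<\infty$. Passing to the limit in \eqref{ustep} gives $L(\ibz^*)\leq L(\ibw^*,\ibu,\bupsi^*)$ for every $\ibu$, that is,
\[
g(\ibu)\geq g(\ibu^*)-(\bupsi^*)^\T(\ibu-\ibu^*)-\frac\rho2\|\ibu-\ibu^*\|^2 .
\]
By convexity, $\psi(\ibw)\geq\psi(\ibw^*)+(\bupsi^*)^\T(\ibw-\ibw^*)$. Inserting both bounds into $L$, we obtain, for every $\ibz=(\ibw,\ibu,\bupsi)$,
\[
L(\ibz)\geq L(\ibz^*)+(\bupsi-\bupsi^*)^\T(\ibu-\ibw)-\frac\rho2\|\ibu-\ibu^*\|^2 .
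\]
Because $\ibu^*=\ibw^*$, the last two terms are $O(\|\ibz-\ibz^*\|^2)$. So $\ibz^*$ is stationary for $L$. Taking $\ibw=\ibu$ shows that $\ibu^*$ is stationary for $F$. $\blacksquare$

\begin{proposition}\label{prop}
{\it If $\rho>l_\psi$, both methods satisfy \textbf{C1} with $\tau=(\rho-l_\psi)/2$, and both satisfy \textbf{C2}.}
\end{proposition}

\textbf{Proof:} The eigenvalues of $\bH$ lie in $[0,l_\psi]$, so $\bB\succeq2\tau\bI$ and $\bB\bH=\rho\bH-\bH^2\succeq\mathbf{0}$. Hence \eqref{id2} gives $L_k\geq F(\ibu^k)\geq\inf\psi$, which is \textbf{C2}. For $k\geq2$, \eqref{ustep}, \eqref{id2} and \eqref{id1} give, in turn,
\begin{align*}
L_{k-1}-L_k&\geq L(\ibw^{k-1},\ibu^k,\bupsi^{k-1})-L(\ibw^k,\ibu^k,\bupsi^k)\\
&=\tfrac12(\ibd^k+\ibe^k)^\T\bB(\ibd^k+\ibe^k)-\tfrac12(\ibe^k)^\T\bB\ibe^k\\
&=\tfrac12(\ibd^k)^\T\bB\ibd^k+\tfrac1\rho(\ibd^k)^\T\bB\bH\ibd^k\\
&\geq\tau\|\ibd^k\|^2 .
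\end{align*}
This is \textbf{C1}. $\blacksquare$

Theorem~\ref{thm} and Proposition~\ref{prop} together give the final result.

\begin{theorem}\label{thm2}
{\it If $\rho>l_\psi$, then from any initial point the whole sequence generated by ADMM-MCP or ADMM-HT converges to a stationary point of $L$, with error $O(\theta^k)$ for some $\theta\in(0,1)$.}
\end{theorem}

\section{Comparison} \label{section5}

\subsection{Strength of the result}
Theorem~1 of \cite{source} assumes \textbf{C1} and \textbf{C2}. (We read its decrease constant as independent of $k$, as it is in \cite[Proposition~1]{source} and in \cite{attouch2013}.) It also assumes bounded iterates, a subgradient bound, a continuity condition and the K{\L} property. Theorem~\ref{thm} reaches the same conclusions without these four assumptions.

The final statement of \cite[Sec.~IV]{source} requires $\rho>\max\{2l_\psi^2/a,\,l_\psi\}$, where $a$ is a strong convexity modulus of $L$ in $\ibw$. Theorem~\ref{thm2} contains this range. The fact that $\rho>l_\psi$ suffices for descent is not new: in Douglas-Rachford form it is a case of \cite[Theorem~4.1]{themelis2020}. The linear rate is the one expected from the exponent $1/2$ found in \cite{li2018}.

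For ADMM-MCP, \cite{source} also gives an approximate version of \eqref{ustep}. With $x=w_i^{k-1}-\upsilon_i^{k-1}/\rho$ and $\gamma>1$, it is
\[
u_i^k=
\begin{cases}
\dfrac{\mathrm{sign}(x)\max\{|x|-\lambda,0\}}{1-1/\gamma}, & |x|\leq\gamma\lambda,\\[2mm]
x, & |x|>\gamma\lambda .
\end{cases}
\]
This is the minimizer of the strictly convex function $P_{\lambda,\gamma}(t)+(t-x)^2/2$. It is therefore the exact update for the penalty $\rho P_{\lambda,\gamma}=P_{\rho\lambda,\gamma/\rho}$. Both theorems cover this version too, with the rescaled penalty in place of $g$.

\subsection{Simplicity of the proof}
The semi-algebraic route \cite{source,li2015} first needs a limit point. It then quotes a local K{\L} inequality there, and shows that the iterates stay in the neighborhood where the inequality is valid. The route through \cite{li2018} replaces semi-algebraic geometry by an error bound on closed polyhedral pieces, the separation of stationary values, and a rule for minima of K{\L} functions. One must still pass from the objective to the Lagrangian and carry out the local convergence argument.

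Two features of Step~1 remove this work. First, a cell is open in its free coordinates. No inequality constraint is active in it, so an ordinary gradient and Lemma~\ref{lemma1} suffice. The critical points of $q$ need not lie in the cell or be stationary for $F$, since only their common value $c$ is used. Second, Lemma~\ref{lemma1} holds on the whole space, and $c$ is identified by the convergence of the numbers $L_k$. So no limit point is needed in advance, and the iterates may change cells infinitely often.

In particular, boundedness of the iterates is a conclusion here. In \cite[Proposition~2]{source} it is inferred from $\sum_k\|\ibd^k\|^2<\infty$, which alone does not imply it. That step can be repaired by coercivity when $\bH$ is positive definite. Our proof skips it, and so also covers fault-free networks with singular $\bA^\T\bA$.

Finally, the proof cannot be replaced by an appeal to isolated stationary points. Take $M=N=1$, $\bA=1$ and $y_1=1$, so that $\psi(w)=(1-w)^2+\sigma_b^2w^2$. With $\lambda=2$ and $1/\gamma=2(1+\sigma_b^2)$, the MCP objective $F$ equals $1$ on all of $[0,\gamma\lambda]$. It thus has a continuum of stationary points, although $\psi$ is strongly convex.

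\section{Conclusion} \label{section6}
We have given an elementary proof that ADMM-MCP and ADMM-HT converge globally to a stationary point. On each cell that is visited infinitely often, completing a square bounds the remaining decrease of the Lagrangian by a multiple of the last squared step. Sufficient decrease then forces the steps to vanish geometrically. This proves the theorem of \cite{source} for every $\rho>l_\psi$, together with a linear rate.

\end{document}
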